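\documentclass[pre,aps,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\vth}{V_\text{th}}
\newcommand{\vr}{V_\text{r}}
\newcommand{\Jin}{J_\text{in}}
\newcommand{\Jout}{J_\text{out}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Eigenmodes of the refractory density equation from a single Laplace transform in age}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Firing-rate models for populations of renewal neurons can be built from the eigenmodes of the refractory density equation. Pietras, Gallice and Schwalger found that the eigenvalues solve $P_L(\lambda)=1$, where $P_L$ is the analytically continued Laplace transform of the interspike interval density, and gave a bi-orthonormal system of eigenfunctions. We give a shorter proof for any interval density with finite mean. A Laplace transform in age turns the adjoint eigenfunction into $[1-P_L(z)]/(z-\lambda)$. The adjoint spectrum, the orthogonality relations, the normalization at simple roots and the survival-function form of the characteristic equation are all read off from this quotient. Divergent scalar products are covered by the same continuation that defines $P_L$. The firing-rate equations follow if, as in the original work, a term-by-term modal expansion is assumed. For one-dimensional integrate-and-fire neurons with non-vanishing white noise, a Wronskian identity shows that the Fokker-Planck eigenvalues are the same roots, plus extra real eigenvalues for at most countably many reset potentials (a boundary at $-\infty$ is treated by continuation). An example shows that the extra eigenvalues do occur.
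\end{abstract}
\maketitle

\section{Introduction}

Classical firing-rate models \cite{WilCow72} are easy to analyze, but they miss the damped oscillations with which a population of spiking neurons answers a sudden stimulus. Population density equations \cite{Ger00} contain these oscillations, at the price of an infinite-dimensional state. An expansion in eigenmodes connects the two descriptions. It was developed for the Fokker-Planck equation of integrate-and-fire neurons \cite{Kni00,MatGiu02}, and Pietras, Gallice and Schwalger \cite{PieGal20} carried it over to general renewal neurons. Their main result expresses the eigenvalues, the eigenfunctions, the adjoint eigenfunctions and their normalization through the interspike interval (ISI) density $P$.

The characteristic equation $P_L(\lambda)=1$ is the Euler-Lotka equation of renewal theory \cite{Fel41} and takes two lines to obtain. The work lies in the rest of the result. In Ref.~\cite{PieGal20}, the equality of the direct and adjoint spectra and the orthogonality of the modes are taken from general operator theory. The normalization requires a nested integral, and the survival-function form of the characteristic equation requires a separate integration by parts. Moreover, even in elementary models most roots can lie where these integrals diverge. Later treatments concern the Fokker-Planck operator. Vinci and Mattia \cite{VinMat21} obtain the normalization as a residue, by matching an assumed modal expansion to the renewal equation. Falorsi, Vinci and Mattia \cite{FalVin26} give a rigorous theory on a bounded voltage interval, based on Fredholm operator functions and a $5\times5$ characteristic matrix.

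In this paper, we obtain all of these remaining statements from one formula. We pair the adjoint eigenfunction with a whole family of exponentially weighted survival functions, so that the scalar product becomes a Laplace transform in age. This transform is the characteristic function $1-P_L$ with one root divided out, and bi-orthogonality merely says that the other roots are still there. Dividing out a root is the idea behind Lagrange interpolation, and it is the classical way to construct systems bi-orthogonal to exponentials \cite{PalWie34,Sch47}. A related quotient appears for the Fokker-Planck operator in Eq.~(3.22) of Ref.~\cite{FalVin26}, where it serves to detect defective eigenvalues. Our contribution is to make the quotient the starting point, which removes the need for operator theory and for evaluating scalar products one by one.

Section~\ref{sec:model} fixes the model and the meaning of divergent integrals. Section~\ref{sec:spec} contains the proof, followed by the firing-rate equations under the expansion hypothesis of Ref.~\cite{PieGal20}. The examples in Sec.~\ref{sec:examples} explain the role of the hypotheses, and Sec.~\ref{sec:disc} discusses what remains open. Appendix~\ref{app:conv} treats convergent integrals and bounded ISIs. Appendix~\ref{app:fp} gives a short proof of the comparison with the Fokker-Planck spectrum made in Ref.~\cite{PieGal20}, which needs a correction for exceptional reset potentials.

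\section{Renewal model}
\label{sec:model}

\subsection{Single neurons and population dynamics}

A neuron whose last spike lies a time $\tau$ in the past (its age) fires with hazard rate $\rho(\tau,h)\ge0$. The input $h$ is held fixed and suppressed until Sec.~\ref{sec:rate}. The survival function and the ISI density are
\begin{equation}
S(\tau)=\e^{-\int_0^\tau\rho(x)\,\d x},\qquad P=\rho S=-S' .
\end{equation}
We assume that the mean ISI $\langle\tau\rangle=\int_0^\infty S\,\d\tau$ is finite. In the main text $\rho$ is locally integrable, so that $S>0$. For an $S$ that reaches zero at a finite age, see Appendix~\ref{app:conv}.

The age density $p(\tau,t)$ and the activity $A(t)$ of an infinite population obey the refractory density equation \cite{Ger00}
\begin{align}
\partial_tp&=Lp:=-\partial_\tau p-\rho p,\label{eq:rde}\\
A(t)&=p(0,t)=\int_0^\infty\rho\,p\,\d\tau.\label{eq:bc}
\end{align}
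The age grows at unit speed and jumps to zero at rate $\rho$. Its backward operator is therefore
\begin{equation}
\label{eq:adj}
L^+\psi=\psi'+\rho\,[\psi(0)-\psi],
\end{equation}
the formal adjoint of $L$ for the bilinear scalar product $\langle\psi|\phi\rangle=\int_0^\infty\psi\phi\,\d\tau$. Both operators act on locally absolutely continuous functions.

\subsection{Analytic continuation}
\label{sec:cont}

We write $f_L(z)=\int_0^\infty\e^{-z\tau}f(\tau)\,\d\tau$ and
\begin{equation}
G(z)=1-P_L(z).
\end{equation}
As in Ref.~\cite{PieGal20}, eigenvalues are sought wherever $P_L$ can be continued. Let $\Omega$ be any connected open set, symmetric about the real axis, that contains the open half-plane of convergence of $P_L$ and on which $P_L$ is holomorphic. If a heavy tail keeps the origin out of $\Omega$, we adjoin it and read values and derivatives there as limits $z\downarrow0$. In either case $G(0)=0$ and $G'(0)=\langle\tau\rangle$.

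Every integral in Secs.~\ref{sec:transform} and \ref{sec:eig} is a Laplace transform, and we give all of them the same meaning: they are computed for large $\re z$ and continued to $\Omega$. We call $\psi$ \emph{admissible} if the Laplace transform of $S\psi$ continues to $\Omega$ without singularities. This is the boundary condition for $L^+$ at infinite age. For eigenvalues in the half-plane of convergence, these conventions reduce to ordinary integrals and ordinary decay (Appendix~\ref{app:conv}).

\section{Spectral decomposition by a transform in age}
\label{sec:spec}

\subsection{Transform of the adjoint operator}
\label{sec:transform}

For complex $z$, let
\begin{equation}
u_z(\tau)=S(\tau)\e^{-z\tau},\qquad \hat\psi(z)=\langle\psi|u_z\rangle .
\end{equation}
Thus $\hat\psi$ is the Laplace transform of $S\psi$. Multiplying Eq.~\eqref{eq:adj} by $S$ gives
\begin{equation}
\label{eq:Sadj}
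S\,L^+\psi=(S\psi)'+\psi(0)P .
\end{equation}
If $S\psi$ and $(S\psi)'$ have Laplace transforms, the rule for transforming a derivative yields
\begin{equation}
\label{eq:master}
\widehat{L^+\psi}(z)=z\,\hat\psi(z)-\psi(0)\,G(z).
\end{equation}
Up to a multiple of $G$, the adjoint operator is multiplication by $z$.

\subsection{Eigenvalues and eigenfunctions}
\label{sec:eig}

Fix $\lambda\in\Omega$. The solutions of $L\phi=\lambda\phi$ are the multiples of $u_\lambda$. Since $u_\lambda(0)=1$ and $\rho u_\lambda=P\e^{-\lambda\tau}$, a non-zero multiple satisfies the boundary condition \eqref{eq:bc} if and only if $G(\lambda)=0$.

By Eq.~\eqref{eq:Sadj}, the equation $L^+\psi=\lambda\psi$ says that $g=S\psi$ solves $g'=\lambda g-g(0)P$. There is exactly one solution for each initial value, and it grows at most exponentially because $P$ is integrable. We may therefore set $\psi(0)=1$ and apply Eq.~\eqref{eq:master}:
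\begin{equation}
\label{eq:key}
\boxed{\;\hat\psi(z)=\frac{G(z)}{z-\lambda}\;}
\end{equation}
The rest is read off from this formula.

(i) The quotient is regular at $z=\lambda$ if and only if $G(\lambda)=0$. Hence $L^+$ and $L$ have the same eigenvalues. We call them $\lambda_n$, and call the adjoint eigenfunctions $\psi_n$.

(ii) For $\lambda=\lambda_m$, the quotient vanishes at every other root of $G$ and equals $G'(\lambda_m)$ at $z=\lambda_m$. Hence
\begin{equation}
\label{eq:pair}
\langle\psi_m|u_{\lambda_n}\rangle=-P_L'(\lambda_n)\,\delta_{mn}.
\end{equation}

(iii) The quotient is the transform of $\e^{\lambda\tau}$ minus the convolution of $\e^{\lambda\tau}$ with $P$. This identifies $S\psi_n$.

(iv) For $\lambda=0$ the solution is $\psi\equiv1$, so that $S_L(z)=G(z)/z$. As $S_L(0)=\langle\tau\rangle\ne0$, the zeros of $S_L$ are exactly the non-zero roots of $G$.

To locate the roots, note that $G(z^*)=G(z)^*$. Furthermore, if $\re z\ge0$ and $z\ne0$, then $\re\e^{-z\tau}<1$ for almost all $\tau$, and so $\re G(z)>0$. We have proved the main result of Ref.~\cite{PieGal20}.

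\medskip
\noindent\textbf{Theorem.} \emph{Let the mean ISI be finite, and let integrals and admissibility be understood as in Sec.~\ref{sec:cont}. In $\Omega$, the eigenvalues of $L$ and of $L^+$ are the solutions $\lambda_n$ of}
\begin{equation}
P_L(\lambda)=1 .
\end{equation}
\emph{They consist of $\lambda_0=0$ and the zeros of $S_L$. The latter have negative real part and lie symmetrically about the real axis. The eigenfunctions are unique up to a factor and read}
\begin{subequations}
\label{eq:eigf}
\begin{align}
\phi_n(\tau)&=F_n\,S(\tau)\,\e^{-\lambda_n\tau},\\
\psi_n(\tau)&=\frac{\e^{\lambda_n\tau}}{S(\tau)}\left[1-\int_0^\tau P(x)\e^{-\lambda_nx}\,\d x\right].\label{eq:psi}
\end{align}
\end{subequations}
\emph{They satisfy $\langle\psi_m|\phi_n\rangle=-F_nP_L'(\lambda_n)\delta_{mn}$. The modes of simple roots are thus bi-orthonormal for}
\begin{equation}
\label{eq:Fn}
F_n=-\frac{1}{P_L'(\lambda_n)},
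\end{equation}
\emph{and in particular $F_0=1/\langle\tau\rangle$. At a multiple root no such normalization exists.}

\subsection{Firing-rate equations}
\label{sec:rate}

The passage to a time-dependent input $h(t)$ is standard \cite{Kni00,MatGiu02}. It rests on the hypothesis, also made in Ref.~\cite{PieGal20}, that the roots are simple and that
\begin{equation}
\label{eq:ansatz}
p(\tau,t)=\sum_m a_m(t)\,\phi_m\bigl(\tau,h(t)\bigr),
\end{equation}
with one term for each root. The hypothesis includes that the modes are differentiable in $h$, that their scalar products obey the product rule, and that the series may be differentiated, evaluated and paired with $\psi_n$ term by term.

The theorem then gives $a_n=\langle\psi_n|p\rangle$, and in particular $a_0=1$. Equation~\eqref{eq:rde} becomes
\begin{equation}
\sum_m(\dot a_m-\lambda_ma_m)\phi_m=-\dot h\sum_ma_m\,\partial_h\phi_m .
\end{equation}
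We pair this with $\psi_n$. Because $\langle\psi_n|\phi_m\rangle$ does not depend on $h$, we have $-\langle\psi_n|\partial_h\phi_m\rangle=\langle\partial_h\psi_n|\phi_m\rangle=:c_{nm}$. Together with Eq.~\eqref{eq:ansatz} at $\tau=0$, this yields
\begin{equation}
\label{eq:rate}
\dot a_n=\lambda_na_n+\dot h\sum_mc_{nm}a_m,\qquad A=\sum_nF_na_n .
\end{equation}
For several input parameters, $\dot h\,\partial_h$ is summed over the components. Truncations of Eq.~\eqref{eq:rate} are the low-dimensional models of Ref.~\cite{PieGal20}.

\section{Specific neuron models}
\label{sec:examples}

\subsection{Poisson neurons with a refractory period}

Let $\rho=0$ for $\tau<\Delta$ and $\rho=\nu$ afterwards, with $\Delta,\nu>0$. Then $P_L(z)=\nu\e^{-z\Delta}/(\nu+z)$, and the roots solve $\nu+\lambda=\nu\e^{-\lambda\Delta}$. There is one root for each branch of the Lambert function, and Eq.~\eqref{eq:Fn} gives
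\begin{equation}
\frac1{F_n}=\Delta+\frac1{\nu+\lambda_n},
\end{equation}
in agreement with Ref.~\cite{PieGal20}.

This model shows why continuation is needed. Roots with $\re\lambda\ge-\nu$ lie in the disc $|\nu+\lambda|\le\nu\e^{\nu\Delta}$, so there are only finitely many of them. For every other root, the product
\begin{equation}
\psi_n\phi_n=F_n\,\e^{-(\nu+\lambda_n)(\tau-\Delta)},\qquad\tau>\Delta,
\end{equation}
grows exponentially. An integration by parts at such a root leaves a divergent boundary term, whereas Eq.~\eqref{eq:key} applies unchanged.

\subsection{Neurons with several exponential stages}
\label{sec:stages}

If the ISI is a sum of $\alpha$ independent exponential times of rate $\nu$ (the gamma model), then $P_L(z)=[\nu/(\nu+z)]^\alpha$. The theorem gives $\lambda_n=\nu(\e^{2\pi in/\alpha}-1)$ and $F_n=(\nu+\lambda_n)/\alpha$ for $n=0,\dots,\alpha-1$. Finitely many modes cannot span all age densities. Hence Eq.~\eqref{eq:ansatz} is a genuine hypothesis, which cannot be proved for arbitrary models and initial states.

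The restriction of Eq.~\eqref{eq:Fn} to simple roots is also necessary. For three stages with rates $1$, $1$ and $4$,
\begin{equation}
G(z)=\frac{z\,(z+3)^2}{(z+1)^2(z+4)} .
\end{equation}
By Eq.~\eqref{eq:pair}, the mode with eigenvalue $-3$ is orthogonal to its own adjoint mode.

\section{Discussion}
\label{sec:disc}

We have derived the eigenmodes of the refractory density equation from the quotient \eqref{eq:key}. The two-line derivation of the characteristic equation and the projection in Sec.~\ref{sec:rate} are the usual ones. The simplification concerns the steps between them. The adjoint spectrum, the orthogonality relations, the normalization and the role of $S_L$ previously had separate justifications, and they now follow by evaluating one function. Since that function is explicit, it continues to wherever $P_L$ does, and the modes with divergent scalar products need no further argument.

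Two questions are not settled here. First, we give no criterion for the expansion \eqref{eq:ansatz} and no bound on the error of its truncations, for which Ref.~\cite{PieGal20} offers numerical evidence. Second, Eq.~\eqref{eq:key} does not by itself give the coupling coefficients $c_{nm}$ in closed form, because the weight $S$ in the transform also depends on $h$.

\appendix

\section{Convergent integrals and bounded intervals}
\label{app:conv}

Let $\sigma\le0$ be the abscissa of convergence of $P_L$. For any $\lambda$, the solution of $L^+\psi=\lambda\psi$ with $\psi(0)=1$ has the form \eqref{eq:psi}. If $\re\lambda>\sigma$, it follows that $\psi u_\lambda\to G(\lambda)$ as $\tau\to\infty$. So $\psi$ is admissible exactly when $\psi u_\lambda$ vanishes at infinite age. For a root $\lambda_m$ and any $a$ with $\sigma<a\le\re\lambda_m$,
\begin{equation}
|S\psi_m|=\left|\int_\tau^\infty P(x)\e^{-\lambda_m(x-\tau)}\d x\right|\le P_L(a)\,\e^{a\tau}.
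\end{equation}
If also $\re\lambda_n>\sigma$, we can choose $a<\re\lambda_n$. Then $\langle\psi_m|\phi_n\rangle$ converges absolutely and equals its continued value.

Suppose next that $S$ first reaches zero at a finite age $T$. Then ages range over $[0,T)$, we have $\Omega=\mathbb C$, and admissibility is to be read as $S\psi\to0$ for $\tau\to T$. Put $P=0$ beyond $T$ and solve $g'=\lambda g-P$, $g(0)=1$, on the whole half-line. The transform of $g$ is the quotient \eqref{eq:key}, and $g(\tau)=G(\lambda)\e^{\lambda\tau}$ for $\tau\ge T$. Hence $\psi=g/S$ is admissible if and only if $G(\lambda)=0$. In that case $g$ vanishes beyond $T$, so Eq.~\eqref{eq:key} holds and the theorem follows as before.

\section{Comparison with the Fokker-Planck spectrum}
\label{app:fp}

\subsection{Flux balance}

Consider the It\^o diffusion $\dot v=\mu(v)+\sqrt{2D(v)}\,\xi(t)$ on $(v_0,\vth]$, with $\mu$ and $D>0$ continuous. On reaching $\vth$ the neuron fires, waits for a time $\Delta\ge0$ and restarts at $\vr\in(v_0,\vth)$. Both the eigenvalue problem and the Laplace-transformed first-passage problem ask for a continuous density $\phi$ and a flux $J$ that satisfy
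\begin{equation}
\label{eq:sys}
(D\phi)'=\mu\phi-J,\qquad J'=-s\phi\qquad(v\ne\vr)
\end{equation}
and $\phi(\vth)=0$. Let $\Jout=J(\vth)$ and $\Jin=J(\vr^+)-J(\vr^-)$. Integrating downwards from the threshold, as in Refs.~\cite{Ric07,AugLad17}, shows that each pair $(\Jout,\Jin)$ determines exactly one solution. This solution vanishes only if both numbers do.

The lower boundary condition requires $(\phi,J)$ below the reset to be a multiple of one non-zero solution $(\chi_s,K_s)$ of Eq.~\eqref{eq:sys} without a jump. This solution is holomorphic in $s$ on a connected open set $U\supset\{\re s>0\}$. For a regular reflecting boundary, $\chi_s(v_0)=1$, $K_s(v_0)=0$ and $U=\mathbb C$. For $v_0=-\infty$ or another singular end, vanishing flux alone need not single out a solution. There we take the solution used by the first-passage problem for $\re s>0$, and $U$ is any domain to which it continues.

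Put $k(v)=\exp\int_{\vth}^v(\mu/D)\,\d v'$ and $w_s=D\chi_s/k$. As a system for $(D\phi,J)$, Eq.~\eqref{eq:sys} has trace $\mu/D$. By Liouville's formula, the Wronskian
\begin{equation}
W=\frac Dk\,(\chi_sJ-K_s\phi)
\end{equation}
is constant on each side of the reset. It equals $w_s(\vth)\Jout$ at the threshold and jumps by $w_s(\vr)\Jin$ at the reset. The lower boundary condition says that $W=0$ below the reset, and it is therefore equivalent to
\begin{equation}
\label{eq:balance}
w_s(\vth)\,\Jout=w_s(\vr)\,\Jin .
\end{equation}

Let $E$ be the set of $s\in U$ with $w_s(\vr)=w_s(\vth)=0$. Equation~\eqref{eq:sys} gives $(kw_s')'=s\,(k/D)\,w_s$. For $s\in E$, multiplying by $w_s^*$ and integrating over $[\vr,\vth]$ yields $s\int(k/D)|w_s|^2=-\int k|w_s'|^2$. Hence $E$ lies on the negative real axis.

\subsection{The two spectra}

For $\re s>0$, the first-passage problem has $\Jin=\e^{-s\Delta}$ and $\Jout=P_L(s)$. Equation~\eqref{eq:balance} becomes Siegert's formula \cite{Sie51},
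\begin{equation}
\label{eq:siegert}
w_s(\vth)\,P_L(s)=\e^{-s\Delta}\,w_s(\vr).
\end{equation}
These $s$ are not in $E$, so $w_s(\vth)\ne0$ for them, and Eq.~\eqref{eq:siegert} continues $P_L$ meromorphically to $U$.

An eigenfunction with eigenvalue $\lambda$ is a non-zero solution for $s=\lambda$ that obeys the lower boundary condition and the reinjection rule $\Jin=\e^{-\lambda\Delta}\Jout$. The rule forces $\Jout\ne0$. By Eq.~\eqref{eq:balance}, an eigenfunction exists if and only if
\begin{equation}
\label{eq:fpchar}
w_\lambda(\vth)=\e^{-\lambda\Delta}\,w_\lambda(\vr).
\end{equation}
This is the characteristic equation of Refs.~\cite{Kni00,MatGiu02} for $\Delta=0$ and of Ref.~\cite{FalVin26} for $\Delta\ge0$. For $\Delta=0$ it was combined with Siegert's formula in Ref.~\cite{VinMat21}.

If $w_\lambda(\vth)\neq0$, then Eq.~\eqref{eq:fpchar} is equivalent to $P_L(\lambda)=1$. If $w_\lambda(\vth)=0$, it is equivalent to $\lambda\in E$, and by Eq.~\eqref{eq:siegert} any such $\lambda$ with $P_L(\lambda)=1$ belongs to $E$. Finally, $w_s$ does not depend on the reset. The function $s\mapsto w_s(\vth)$ has at most countably many zeros $\lambda$, and each $w_\lambda(v)$ has only isolated zeros in $v$. We arrive at the following statement.

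\medskip
\noindent\textbf{Proposition.} \emph{For the diffusion and the boundary conditions above, the Fokker-Planck eigenvalues in $U$ are the roots of $P_L(\lambda)=1$ together with the set $E\subset(-\infty,0)$. The non-real eigenvalues thus always agree with those of the refractory density equation. For all but countably many $\vr$, the set $E$ is empty and all eigenvalues agree.}

\subsection{An additional eigenvalue}

Reference~\cite{PieGal20} states the equality of the spectra without exception, but $E$ cannot be omitted. Take $\mu=0$, $D=1$, $\Delta=0$, a reflecting boundary at $v_0=0$, $\vr=1$ and $\vth=3$. With $s=-\kappa^2$ we have $w_s(v)=\cos\kappa v$ and
\begin{equation}
P_L(s)=\frac{\cos\kappa}{\cos3\kappa}=\frac1{4\cos^2\kappa-3}.
\end{equation}
The roots of $P_L=1$ are $-n^2\pi^2$, $n=0,1,\dotsc$. Now let $\phi=2\cos(\pi v/2)$ on $[0,1]$ and $\phi=\cos(\pi v/2)$ on $[1,3]$. This function is continuous, vanishes at the threshold, has no flux at $v=0$, and has $\Jin=\Jout=-\pi/2$. Hence $-\pi^2/4$ is a Fokker-Planck eigenvalue, although $P_L(-\pi^2/4)=-1/3$.

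\end{document}
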